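# RELAXATION OF EQUILIBRIUM PROBLEMS IN BANACH SPACES: SHARP BOUNDS AND THE UMD PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many of the constraints $C^1,\dots,C^m$ of an equilibrium problem must be kept, in the worst case, for the solution of the relaxed problem to lie within $\varepsilon$ of every $C^i$. The bifunction is strongly $\gamma$-pseudomonotone and its diagonal subgradients are bounded by $M$. No Lipschitz-type condition or constraint qualification is assumed. Put $t=M/(\gamma\varepsilon)$. In every infinite-dimensional 2-uniformly convex UMD space the answer is $\exp(\Theta(t))$. Conversely, if $E$ is 2-uniformly convex and $\exp(O(t))$ constraints suffice in $\ell_2(E)$, then $E$ is a UMD space. In a 2-uniformly convex and $p$-uniformly smooth space, $\exp(O(t^{2p/(3p-2)}))$ constraints suffice, and for each $p\in(1,2]$ some such space attains this exponent. We obtain the corresponding sharp rates for a totally relaxed scheme that keeps its half-spaces and solves each relaxed problem exactly. The converse rests on a formula valid for every Banach space $E$: the norm of the Hilbert transform on $L^p(\mathbb R;E)$ determines the exact asymptotic cost of factoring the triangular matrix of ones through $\ell_p(E)$.

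*Key words and phrases.* Equilibrium problem, strongly pseudomonotone, relaxation, Helly-type theorem, UMD space, Hilbert transform.

2020 *Mathematics Subject Classification.* Primary: 47J20, 46B20. Secondary: 52A35, 65K15.

## 1. Introduction

Let $X$ be a real Banach space, let $C\subset X$ be nonempty, closed and convex, and let $f$ be a bifunction with $f(x,x)=0$. The Equilibrium Problem $EP(C,f)$ (see [5]) asks for $x^*\in C$ such that

$$f(x^*,y)\ge 0,\quad\text{for all } y\in C. \tag{1.1}$$

Often $C=\bigcap_{i=1}^m C^i$ is hard to handle, and one replaces it by a simpler set $K\supset C$. A solution of the relaxed problem $EP(K,f)$ still satisfies (1.1). Its only defect is that it may violate the constraints.

In 1986, Fukushima [11] replaced a sublevel set by a half-space in the projection method, and Censor et al. [8] later used a half-space in the extragradient method. In 2018, He et al. [12] introduced totally relaxed methods, which linearize each of finitely many convex constraints. Oyewole et al. [20] proposed such a method for strongly pseudomonotone equilibrium problems in 2-uniformly convex and uniformly smooth spaces. They assume bounded diagonal subgradients, impose no constraint qualification, and give no rate. Methods that solve a sequence of relaxed problems go back to Kelley [16]; see [7] for variational inequalities.

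The setting of [20] raises two questions. How large must a relaxation be before its solution is almost feasible? Are convexity and smoothness of the norm the properties that decide this?

For the nearest point problem, the dimension-free Helly theorems of Adiprasito et al. [1] and Ivanov [14] give bounds polynomial in $1/\varepsilon$. There, adding a violated constraint raises the objective value by a definite amount. An equilibrium problem has no objective function. Substitutes for this argument were found for Galerkin approximations of linear equations by Feischl [9], and of monotone equations by Feischl and Niederkofler [10]. We know of no corresponding sharp bound under the hypotheses of [20].

In this paper we answer both questions. Suppose that $f$ is strongly $\gamma$-pseudomonotone with diagonal subgradients bounded by $M$, and put $t=M/(\gamma\varepsilon)$. Let $\mathcal N_X(t)$ be the number of constraints that must be kept in the worst case, when they are chosen in the best way (Definition 3.2). For minimization of a $\gamma$-strongly convex function, $t^2$ constraints suffice. For equilibrium problems we prove the following in Theorems 3.12 and 3.13.

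* If $X$ is infinite-dimensional, 2-uniformly convex and UMD, then $\log\mathcal N_X(t)$ has order $t$. This covers $\ell_p$ and $L^p[0,1]$ for $1<p\le2$.
* A 2-uniformly convex space $E$ is UMD **if and only if** $\log\mathcal N_{\ell_2(E)}(t)=O(t)$.
* If $X$ is 2-uniformly convex and $p$-uniformly smooth, then $\log \mathcal N_X(t)=O(t^r)$ with $r=2p/(3p-2)$. For $1<p<2$, this order is attained in a space satisfying the same convexity and smoothness inequalities as $L^p$.

The corresponding worst-case rates of feasibility for Algorithm 3.3, a totally relaxed scheme with memory, are $1/\log n$ and $(\log n)^{-1/r}$. Our lower bounds concern relaxed problems that are solved exactly, and the examples have no Slater point. They are not lower bounds for all algorithms, and they do not apply to first-order methods such as those in [24].

The main tool is of independent interest. Let $\sigma_N(X)$ be the cost of factoring the $N\times N$ triangular matrix of ones through $X$. James [15] showed that $X$ is superreflexive exactly when $\sigma_N(X)\to\infty$. Wenzel [23] compared these constants for $X$ and $L^2(X)$. In Hilbert space they have order $\log N$ by Kwapień and Pełczyński [18], with leading constant $1/\pi$ by [2]. Theorem 3.10 shows that, for every nonzero Banach space $E$ and $1<p<\infty$,

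$$\lim_{N\to\infty}\frac{\log N}{\sigma_N(\ell_p(E))}=\pi\,\hbar_p(E),$$

where $\hbar_p(E)\in[1,\infty]$ is the norm of the Hilbert transform on $L^p(\mathbb R;E)$. Thus $E$ is UMD exactly when James's constants for $\ell_p(E)$ have the same order of growth as in Hilbert space. To our knowledge this characterization is new.

Section 2 collects definitions and known facts. Section 3 contains the algorithm and the main results. Section 4 gives applications, and Section 5 concludes.

## 2. Preliminaries

All Banach spaces are real and nonzero. We put $[N]=\{1,\dots,N\}$ and $p'=p/(p-1)$. We write $a\asymp b$ if $a/b$ stays between two positive constants for all large values of the parameter. These constants may depend on the space.

A space $X$ is *$q$-uniformly convex* if its modulus of convexity is at least $c\epsilon^q$, and *$p$-uniformly smooth* if its modulus of smoothness is at most $c\tau^p$, for some $c>0$. The dual of a $p$-uniformly smooth space is $p'$-uniformly convex. Moreover, $X$ is 2-uniformly convex if and only if, for some $\nu\in(0,1]$,

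$$\tfrac12\left(\|x+y\|^2+\|x-y\|^2\right)\ge\|x\|^2+\nu\|y\|^2,\quad x,y\in X; \tag{2.1}$$

see [3]. We then say that $X$ is 2-uniformly convex *with constant $\nu$*. Inequality (2.1) passes from $E$ to $\ell_2(E)$.

A bifunction $f$ is *strongly $\gamma$-pseudomonotone* on $D$, where $\gamma>0$, if

$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2,\quad x,y\in D.$$

This holds in particular if $f$ is *strongly $\gamma$-monotone*, that is, $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$.

Let $1<p<\infty$. We denote by $\hbar_p(E)\in[1,\infty]$ the norm on $L^p(\mathbb R;E)$ of the Hilbert transform

$$\mathcal HF(u)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{F(v)}{u-v}\,dv,$$

and we put $\hbar=\hbar_2$. Then $\hbar(\mathbb R)=1$, and $\hbar_p(\ell_p(E))=\hbar_p(E)$ by Fubini's theorem.

We need a discrete form of this norm. Put $c(0)=0$ and

$$c(j)=\int_{-1}^1\frac{1-|v|}{j+v}\,dv,\quad j\in\mathbb Z\setminus\{0\}.$$

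Then

$$\pi\hbar_p(E)=\sup\Big\{\sum_{k,l}c(l-k)\langle b_k,a_l\rangle:\ \sum_l\|a_l\|^p=\sum_k\|b_k\|^{p'}=1\Big\}, \tag{2.2}$$

where $(a_l)\subset E$ and $(b_k)\subset E^*$ are finitely supported. Indeed, the double sum equals $-\pi\int\langle G,\mathcal HF\rangle$ for

$$F=\sum_l a_l\mathbf 1_{[l,l+1)},\qquad G=\sum_k b_k\mathbf 1_{[k,k+1)}. \tag{2.3}$$

The transform commutes with dilations, and dyadic dilates of such functions are respectively dense in, and norming for, $L^p(\mathbb R;E)$.

The sequence $c$ is odd, and $c(j)\ge1/j$ for $j\ge1$ by Jensen's inequality. Hence

$$\sum_{1\le k<l\le N}c(l-k)\ge\sum_{j=1}^{N}\frac{N-j}{j}\ge N(\log N-1). \tag{2.4}$$

For an $N\times N$ matrix $Q$, define

$$\Gamma_X(Q)=\inf\Big\{\max_k\|y_k\|\max_l\|x_l\|:\ x_l\in X,\ y_k\in X^*,\ \langle y_k,x_l\rangle=Q_{kl}\Big\}.$$

We put $\sigma_N(X)=\Gamma_X\big((\mathbf 1_{k\le l})_{k,l\in[N]}\big)$.

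Suppose that every finite-dimensional subspace of $Y$ embeds into $X$ with distortion arbitrarily close to $1$. Then $\Gamma_X\le\Gamma_Y$ by the Hahn–Banach theorem. Approximation by simple functions and Dvoretzky's theorem therefore give, respectively,

$$\Gamma_{\ell_p(E)}\le\Gamma_{L^p(\mu;E)},\qquad\qquad \Gamma_X\le\Gamma_{\ell_2}\quad\text{if }\dim X=\infty. \tag{2.5}$$

The function $\Gamma_{\ell_p(E)}$ is subadditive. To see this, scale each factorization so that $\max\|x_l\|^p=\max\|y_k\|^{p'}$, and place the two on disjoint sets of coordinates. On a matrix of rank one, $\Gamma_X$ equals the largest modulus of an entry.

We shall use the following known results.

**Lemma 2.1** (Burkholder and Bourgain; see [6] and [13, Chapters 4 and 5]). *Let $1<p<\infty$. A Banach space $E$ has the UMD (unconditional martingale differences) property if and only if $\hbar_p(E)<\infty$. UMD spaces are reflexive, and $L^p$ spaces are UMD.*

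**Lemma 2.2** ([22]). *If $Y$ has an equivalent $q$-uniformly convex norm, $2\le q<\infty$, then there is a constant $K$ such that every $Y$-valued dyadic martingale $(\xi_j)$ satisfies*

$$\sum_{j\ge1}\|\xi_j-\xi_{j-1}\|_{L^q}^q\le K^q\sup_j\|\xi_j\|_{L^q}^q .$$

*Every uniformly convex space has an equivalent $p$-uniformly smooth norm for some $p\in(1,2]$.*

**Lemma 2.3** (see [4]). *Let $K$ be a nonempty, closed, bounded and convex subset of a reflexive space, and let $f$ be strongly pseudomonotone on $K$. Suppose that $f(x,x)=0$, that $f(x,\cdot)$ is convex and lower semicontinuous, and that $f(\cdot,y)$ is upper semicontinuous, for all $x,y\in K$. Then $EP(K,f)$ has exactly one solution.*

**Lemma 2.4** (see [3]). *For $1<p\le2$ and $a,b\in\mathbb R$,*

$$\Big(\frac{|a+b|^p+|a-b|^p}{2}\Big)^{2/p}\ge a^2+(p-1)b^2.$$

## 3. Main Result

We first state the hypotheses and the algorithm. We then reduce the upper and lower bounds to questions about the space alone, and answer those questions.

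**Assumption 3.1.** The space $X$ is reflexive, $D\subset X$ is nonempty, closed, bounded and convex, and $f:X\times X\to\mathbb R$ satisfies the following, with $\gamma,M>0$.

A1. $f(x,x)=0$, $f(x,\cdot)$ is convex and continuous, and $f(\cdot,y)$ is upper semicontinuous, for all $x,y\in X$.

A2. $f$ is strongly $\gamma$-pseudomonotone on $D$.

A3. $\|g\|\le M$ for all $x\in D$ and $g\in\partial(f(x,\cdot))(x)$.

Let $C^1,\dots,C^m$ be closed convex subsets of $D$ with a common point. For $I\subset[m]$, let $x^I$ be the solution of $EP(D\cap\bigcap_{i\in I}C^i,f)$.

**Definition 3.2.** For $t\ge1$, the *relaxation number* $\mathcal N_X(t)$ is the least $n$ with the following property. For all data as above, with any $m$, there is $I\subset[m]$ such that $|I|\le n$ and

$$\operatorname{dist}(x^I,C^i)<\varepsilon:=\frac{M}{\gamma t},\quad\text{for all } i\in[m].$$

For the algorithm, let $h_1,\dots,h_m:X\to\mathbb R$ be convex and continuous, with all subgradients at points of $D$ bounded in norm by $L>0$. Put $h=\max\{0,h_1,\dots,h_m\}$, and suppose that $C=\{x\in D:h(x)=0\}$ is nonempty.

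**Algorithm 3.3.** (Totally relaxed scheme with memory)

**Step 0.** Put $K_1=D$ and $n=1$.

**Step 1.** Let $x_n$ be the solution of $EP(K_n,f)$.

**Step 2.** Choose $\zeta_n^i\in\partial h_i(x_n)$ for $i\in[m]$, and put

$$K_{n+1}=\{z\in K_n:\ h_i(x_n)+\langle\zeta_n^i,z-x_n\rangle\le0\ \text{ for all } i\in[m]\}.$$

**Step 3.** Increase $n$ by one and return to Step 1.

Each $K_n$ contains $C$, so the algorithm is well defined by Lemma 2.3. Its worst-case error is

$$e_n(X)=\sup\ \frac{\gamma}{LM}\min_{k\le n}h(x_k),$$

where the supremum is over all such data in $X$ and all runs.

A *ladder* of length $N$ is a sequence $(x_k,y_k)_{k\in[N]}$ in $X\times X^*$ such that

$$\langle y_k,x_l-x_k\rangle\ge0\quad\text{and}\quad\langle y_l,x_l-x_k\rangle\ge1,\quad\text{for all } k<l. \tag{3.1}$$

Its *size* is $\max\|x_k\|\max\|y_k\|$. For $r\ge1$ and $\kappa>0$, we say that $X$ has the *ladder bound* $(r,\kappa)$ if, for every $s\ge4$, every ladder of size at most $s$ satisfies $\log N\le\kappa s^r$.

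The first lemma uses the Hilbert matrix as a test matrix, as in [18].

**Lemma 3.4.** *A UMD space $X$ has the ladder bound $(1,7\hbar(X))$.*

*Proof.* Take a ladder of size at most $s$. By (3.1), (2.4) and the oddness of $c$,

$$N(\log N-1)\le\sum_{k,l}c(l-k)\langle y_k,x_l-x_k\rangle=\sum_{k,l}c(l-k)\langle y_k,x_l\rangle-\sum_{k,l}c(l-k)\langle y_k,x_k\rangle .$$

By (2.2), the first sum on the right is at most $\pi\hbar(X)Ns$. The second has modulus at most $\pi Ns$, by the scalar case of (2.2) with $a_l=1$ and $b_k=\langle y_k,x_k\rangle$ for $k,l\in[N]$. Thus $\log N\le1+\pi(\hbar(X)+1)s$, which is at most $7\hbar(X)s$ when $s\ge4$. ∎

**Lemma 3.5.** *Let $X$ be 2-uniformly convex and have an equivalent $p$-uniformly smooth norm, $1<p\le2$. Put $r=2p/(3p-2)$. Then $X$ has the ladder bound $(r,\kappa)$ for some $\kappa$.*

*Proof.* Note that $1/r=1/2+1/p'$. Take a ladder of length $N\ge2$, scaled so that $\|x_k\|\le1$ and $\|y_k\|\le s$, where $s\ge4$. Choose $n$ with $2^n\le N<2^{n+1}$. Regard the first $2^n$ terms of $(x_k)$ and $(y_k)$ as step functions on $\mathbb R/\mathbb Z$. For $0\le j\le n$, let $\xi_j$ and $\eta_j$ be their averages over the dyadic intervals of length $2^{-j}$.

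Put $\tau_ju=u(\cdot+2^{-j})$ and

$$B_j(u,v)=\int_0^1\langle v,\tau_ju-\tau_j^{-1}u\rangle,\qquad\beta_j=B_j(\xi_j,\eta_j).$$

By (3.1), $\langle y_k,x_l-x_i\rangle\ge1$ whenever $i<k<l$. Hence the integrand of $\beta_j$ is at least $1$, except on the first and last intervals of length $2^{-j}$. It is at least $-2s$ everywhere. So $\beta_j\ge1-2^{1-j}(1+2s)$ for $j\geq 1$. Since $\beta_0=0$ and $\beta_n\ge-2s$,

$$\sum_{j=1}^n\Big(\beta_j-\frac12\beta_{j-1}\Big)=\frac12\sum_{j=1}^n\beta_j+\frac12\beta_n\ge\frac n2-4s. \tag{3.2}$$

If $u$ and $v$ are constant on the dyadic intervals of length $2^{1-j}$, then inspection of the two halves of each interval gives

$$B_j(u,v)=\tfrac12B_{j-1}(u,v),\qquad\|\tau_ju-u\|_{L^2}=2^{-1/2}\|\tau_{j-1}u-u\|_{L^2}. \tag{3.3}$$

For arbitrary $u$ and $v$, translation invariance gives

$$|B_j(u,v)|\le2\min\big\{\|v\|_{L^2}\|\tau_ju-u\|_{L^2},\ \|u\|_{L^2}\|\tau_jv-v\|_{L^2}\big\}.$$

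Put

$$a_j=\|\xi_j-\xi_{j-1}\|_{L^2},\quad b_j=\|\eta_j-\eta_{j-1}\|_{L^2},\quad U_j=\|\tau_j\xi_j-\xi_j\|_{L^2},\quad V_j=\|\tau_j\eta_j-\eta_j\|_{L^2}.$$

Then

$$\beta_j-\tfrac12\beta_{j-1}=B_j(\xi_j-\xi_{j-1},\eta_j)+B_j(\xi_{j-1},\eta_j-\eta_{j-1})\le2a_jV_j+2U_{j-1}b_j. \tag{3.4}$$

Lemma 2.2, applied in $X$ and in $X^*$, gives $\|a\|_{\ell_2}\le K$ and $\|b\|_{\ell_{p'}}\le Ks$, with $K$ depending only on $X$. By (3.3),

$$U_j\le2^{-1/2}U_{j-1}+2a_j,\qquad V_j\le2^{-1/2}V_{j-1}+2b_j,\qquad U_0=V_0=0.$$

Therefore $\|U\|_{\ell_2}\le7K$ and $\|V\|_{\ell_{p'}}\le7Ks$. Sum (3.4), and use (3.2) and Hölder's inequality, to get

$$\frac n2-4s\le28K^2s\,n^{1-1/r}.$$

Hence $n^{1/r}\le(56K^2+8)s$. Since $\log N\le2n$, the lemma follows. ∎

**Lemma 3.6.** *Let Assumption 3.1 hold, and let $X$ have the ladder bound $(r,\kappa)$. Let $D\supset K_1\supset\dots\supset K_n$ be nonempty closed convex sets, and let $x_k$ solve $EP(K_k,f)$. If $\|x_k-x_l\|\ge\varepsilon>0$ for all $k\ne l$, then*

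$$\log n\le\kappa\Big(\frac{16M}{\gamma\varepsilon}\Big)^r.$$

*Proof.* We may assume $n\ge2$. The point $x_k$ minimizes the continuous convex function $f(x_k,\cdot)$ on $K_k$. So there is $g_k\in\partial(f(x_k,\cdot))(x_k)$ with $\langle g_k,z-x_k\rangle\ge0$ for all $z\in K_k$. For $k<l$ we have $f(x_k,x_l)\ge0$, so A2 and the subgradient inequality give

$$\langle g_k,x_l-x_k\rangle\ge0,\qquad\langle g_l,x_l-x_k\rangle\ge-f(x_l,x_k)\ge\gamma\|x_l-x_k\|^2. \tag{3.5}$$

By A3, all mutual distances are at most $M/\gamma$. In particular, $t:=M/(\gamma\varepsilon)\ge1$.

Put $R_j=2^{-j}M/\gamma$. Consider the points $x_k$ in a closed ball with center $z$ and radius $R_j$. Choose among them a maximal subfamily with mutual distances greater than $R_{j+1}$. By (3.5), the corresponding pairs

$$\Big(x_k-z,\ \frac{g_k}{\gamma R_{j+1}^2}\Big)$$

form a ladder of size at most $R_jM/(\gamma R_{j+1}^2)=2^{j+2}$. By maximality, the points in the ball are therefore covered by at most $\exp(\kappa2^{(j+2)r})$ closed balls of radius $R_{j+1}$.

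Start from one ball of radius $R_0$ and repeat this $J$ times, where $2t<2^J\le4t$. A ball of radius $R_J$ contains at most one of the points, since $2R_J<\varepsilon$. Thus

$$\log n\le\kappa\sum_{j=0}^{J-1}2^{(j+2)r}\le\kappa\,2^{(J+2)r}\le\kappa(16t)^r.\qquad∎$$

**Lemma 3.7.** *Let $X$ be reflexive with the ladder bound $(r,\kappa)$. Then, for $t\ge1$ and $n\ge2$,*

$$\mathcal N_X(t)\le\exp\big(\kappa(16t)^r\big),\qquad e_n(X)\le16\Big(\frac{\kappa}{\log n}\Big)^{1/r}.$$

*Moreover, Algorithm 3.3 converges strongly to the solution of $EP(C,f)$.*

*Proof.* Start with $I=\emptyset$. As long as $\operatorname{dist}(x^I,C^i)\ge\varepsilon$ for some $i$, add one such $i$ to $I$. All later solutions lie in $C^i$, so the solutions produced have mutual distances at least $\varepsilon$. Lemma 3.6 gives the first bound.

In Algorithm 3.3, Step 2 gives

$$h(x_k)\le L\|z-x_k\|,\quad\text{for all } z\in K_{k+1}. \tag{3.6}$$

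If $\min_{k\le n}h(x_k)=L\varepsilon>0$, then $x_1,\dots,x_n$ have mutual distances at least $\varepsilon$. Lemma 3.6 gives the second bound.

By the same lemma, $\{x_n\}$ has no infinite $\varepsilon$-separated subsequence for any $\varepsilon>0$. So it is relatively compact. Suppose that $x_{n_j}\to\bar x$. Then $\bar x$ belongs to every $K_n$, and (3.6) gives $h(\bar x)=0$. For $y\in C$, A1 gives $f(\bar x,y)\ge\limsup_jf(x_{n_j},y)\ge0$. Hence every cluster point is the unique solution of $EP(C,f)$. ∎

For the lower bounds, we turn a factorization of the triangular matrix into an equilibrium problem on a simplex. The use of a skew-symmetric saddle function to represent monotone data goes back to Krauss [17].

**Lemma 3.8.** *Let $X$ be infinite-dimensional and 2-uniformly convex with constant $\nu$, and suppose that $\sigma_N(X)<\nu t/160$. Let $V$ be a nonempty finite set, and assign a level $\operatorname{lev}(v)\in[N]$ to each $v\in V$. Then there are points $z_v\in X$, functionals $a_v\in X^*$ and a bifunction $f$ with the following properties.*

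(i) *$\|a_v\|\le1$ and $\langle a_v,z_w\rangle=\mathbf 1_{v=w}$ for all $v,w\in V$.*

(ii) *$f$ is continuous and strongly $1$-monotone on $X$. Assumption 3.1 holds with $D=\operatorname{conv}\{z_v:v\in V\}$, $\gamma=1$ and $M=t$.*

(iii) *If $W\subset V$ has a unique element $v$ of least level, then $z_v$ solves $EP(\operatorname{conv}\{z_w:w\in W\},f)$.*

*Proof.* Put $s=\nu t/160$. Choose $u_l\in X$ and $y_k\in X^*$ with $\|u_l\|\le1$, $\|y_k\|\le s$ and $\langle y_k,u_l\rangle=\mathbf 1_{k\le l}$. Necessarily $s\ge1$. With $y_{N+1}=0$, put

$$b_k=\frac{48}{\nu}(y_k+y_{k+1}-y_1).$$

Then $\|b_k\|\le144s/\nu$ and $\langle b_k,u_l\rangle=\frac{48}\nu\operatorname{sgn}(l-k)$.

Let $X_0=\operatorname{span}\{u_l\}$. Choose finitely many norm one functionals whose largest modulus at each $u\in X_0$ is at least $\|u\|/2$. Let $X_1$ be the common kernel of these functionals and of all the $b_k$. For $u\in X_0$ and $e\in X_1$ we have $\|u\|\le2\|u+e\|$, and hence $\|e\|\le3\|u+e\|$.

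Take an Auerbach basis $(d_v)_{v\in V}$ of a $|V|$-dimensional subspace of $X_1$, so that the basis vectors and their coordinate functionals have norm one. By the last inequality and the Hahn–Banach theorem, the coordinate functionals extend to functionals on $X$ that vanish on $X_0$ and have norm at most $3$. Call these extensions $3a_v$, and put

$$z_v=3(u_{\operatorname{lev}(v)}+d_v).$$

Then (i) holds and $\|z_v\|\le6$.

For probability vectors $\lambda,\mu$ on $[N]$, write $b_\lambda=\sum\lambda_kb_k$ and $u_\mu=\sum\mu_lu_l$. Define $f=f_0+f_1$, where

$$f_0(x,z)=\max_\mu\min_\lambda\big(\langle b_\mu,z\rangle-\langle b_\lambda,x\rangle+3\langle b_\lambda,u_\mu\rangle\big),\qquad f_1(x,z)=\frac2\nu\Big(\Big\|\frac{x+z}2\Big\|^2-\|x\|^2\Big).$$

The function $f_0$ is convex in $z$, and Lipschitz in each variable with constant $144s/\nu$. Since $\langle b_\lambda,u_\mu\rangle=-\langle b_\mu,u_\lambda\rangle$, the minimax theorem gives $f_0(x,z)=-f_0(z,x)$. By (2.1),

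$$f_1(x,z)+f_1(z,x)\le-\|x-z\|^2.$$

Every subgradient of $f_1(x,\cdot)$ at $x$ has norm $2\|x\|/\nu$. Thus the diagonal subgradients of $f$ on $D$ have norm at most $(144s+12)/\nu\le t$. This proves (ii).

For (iii), let $k=\operatorname{lev}(v)$, and let $z=\sum_{w\in W}\theta_wz_w$ be a convex combination. We have $\langle b_\lambda,z_v\rangle=3\langle b_\lambda,u_k\rangle$ for every $\lambda$. Taking $\mu$ concentrated at $k$ therefore gives

$$f_0(z_v,z)\ge\langle b_k,z\rangle=\frac{144}\nu(1-\theta_v).$$

Since $\|z-z_v\|\le12(1-\theta_v)$, we also have

$$f_1(z_v,z)\ge-\frac2\nu\|z_v\|\,\|z-z_v\|\ge-\frac{144}\nu(1-\theta_v).$$

Hence $f(z_v,z)\ge0$. ∎

**Lemma 3.9.** *Let $X$ be infinite-dimensional and 2-uniformly convex with constant $\nu$.*

(i) *Suppose that $m\ge N\ge2$ and $\sigma_N(X)<\nu t/160$. There are data as in Definition 3.2 such that*

$$\operatorname{dist}(x^I,C^i)\ge\frac M{\gamma t},\quad\text{whenever } |I|\le N-2\text{ and } i\notin I.$$

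*In particular, $\mathcal N_X(t)\ge N-1$.*

(ii) *For every $n\ge1$, we have $e_n(X)\ge\nu/(160\,\sigma_{n+1}(X))$.*

*Proof.* (i) Let $V$ consist of the sets $P\subset[m]$ with $|P|\le N-2$, at level $|P|+1$, together with $[m]$, at level $N$. Apply Lemma 3.8, and put

$$C^i=\operatorname{conv}\{z_P:P\in V,\ i\in P\}.$$

By Lemma 3.8 (i), $D$ is a simplex and the $C^i$ are faces of it. They all contain $z_{[m]}$. If $|I|\le N-2$, then $D\cap\bigcap_{i\in I}C^i$ is the face with vertices $z_P$, $P\supset I$. So $x^I=z_I$ by Lemma 3.8 (iii). For $i\notin I$, the functional $a_I$ vanishes on $C^i$ and equals $1$ at $z_I$. Thus $\operatorname{dist}(x^I,C^i)\ge1=M/(\gamma t)$.

(ii) Let $N=n+1$ and $t>160\sigma_N(X)/\nu$. Apply Lemma 3.8 with $V=[N]$ and $\operatorname{lev}(k)=k$. Use the single constraint $h_1(x)=\max_{k\le n}\langle a_k,x\rangle$, for which $L=1$ and $C=\{z_N\}$.

Suppose that $K_k=\operatorname{conv}\{z_k,\dots,z_N\}$ for some $k\le n$, as is the case for $k=1$. Then $x_k=z_k$ and $h(x_k)=1$. The only subgradient of $h_1$ at $z_k$ is $a_k$, so Step 2 adds the inequality $\langle a_k,z\rangle\le0$. Hence $K_{k+1}=\operatorname{conv}\{z_{k+1},\dots,z_N\}$. By induction, $h(x_k)=1$ for all $k\le n$, and so $e_n(X)\ge1/t$. Now let $t$ decrease to $160\sigma_N(X)/\nu$. ∎

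It remains to construct cheap factorizations. The next proof uses the classical device of averaging over translations and dilations.

**Theorem 3.10.** *For every Banach space $E$ and $1<p<\infty$,*

$$\lim_{N\to\infty}\frac{\log N}{\sigma_N(\ell_p(E))}=\pi\hbar_p(E).$$

*In particular, $\sigma_N(\ell_p(E))\asymp\log N$ if $E$ is UMD, and $\sigma_N(\ell_p(E))=o(\log N)$ otherwise.*

*Proof.* Write $\sigma_N=\sigma_N(\ell_p(E))$. Suppose that $\langle y_k,x_l\rangle=\mathbf 1_{k\le l}$ in $\ell_p(E)$. By (2.4) and (2.2),

$$N(\log N-1)\le\sum_{k,l}c(l-k)\langle y_k,x_l\rangle\le\pi\hbar_p(E)\,N\max\|y_k\|\max\|x_l\|.$$

Hence $\limsup(\log N)/\sigma_N\le\pi\hbar_p(E)$.

For the reverse inequality, take normalized sequences as in (2.2) with

$$K:=\sum_{k,l}c(l-k)\langle b_k,a_l\rangle>0,$$

and let $F$ and $G$ be as in (2.3). Put

$$\rho(v)=\int_{\mathbb R}\langle G(u),F(u+v)\rangle\,du=\sum_{k,l}\langle b_k,a_l\rangle\big(1-|v-l+k|\big)_+,\qquad\psi(v)=\frac{\rho(v)-\rho(-v)}2 .$$

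The function $\psi$ is odd and vanishes outside some interval $[-R,R]$ with $R\ge1$. Hölder's inequality gives $|\psi|\le1$. Since $\rho$ is affine between consecutive integers, and by the definition of $c$,

$$\psi(v)=\psi(1)v\quad\text{for }|v|\le1,\qquad\int_0^\infty\psi(v)\frac{dv}v=\frac K2. \tag{3.7}$$

Let $\Omega=\{-1,1\}\times[\frac1{2R},N]\times\mathbb R$. Give it the product of the uniform probability on the signs, the measure $d\lambda/\lambda$, and Lebesgue measure. For $\tau\in\mathbb R$, define $\xi_\tau\in L^p(\Omega;E)$ and $\eta_\tau\in L^{p'}(\Omega;E^*)$ by

$$\xi_\tau(\omega,\lambda,u)=F\Big(u+\frac{\omega\tau}\lambda\Big),\qquad\eta_\tau(\omega,\lambda,u)=\omega\,G\Big(u+\frac{\omega\tau}\lambda\Big).$$

For all $s,\tau\in\mathbb R$,

$$\|\eta_s\|\,\|\xi_\tau\|=\log(2RN),\qquad\langle\eta_s,\xi_\tau\rangle=\int_{1/(2R)}^N\psi\Big(\frac{\tau-s}\lambda\Big)\frac{d\lambda}\lambda.$$

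The last integral is an odd function of $d=\tau-s$. For $\frac12\le d\le N$, by (3.7), it equals

$$\int_{d/N}^{2Rd}\psi(v)\frac{dv}v=\frac K2-\psi(1)\frac dN.$$

Take $s=k-\frac12$ and $\tau=l$ with $k,l\in[N]$. We obtain

$$K\,\mathbf 1_{k\le l}=\langle\eta_{k-1/2},\xi_l\rangle+\frac K2+\psi(1)\frac lN-\psi(1)\frac{k-1/2}N.$$

Each of the last three terms is a matrix of rank at most one. By (2.5) and subadditivity,

$$K\sigma_N\le\log(2RN)+\frac K2+2.$$

Thus $\liminf(\log N)/\sigma_N\ge K$. By (2.2), the supremum of the possible values of $K$ is $\pi\hbar_p(E)$, whether finite or not. The last assertion follows from Lemma 2.1. ∎

The space in the next lemma is built from Calderón products of lattices. The passage from lattice inequalities to uniform convexity and smoothness is standard; compare [19, Section 1.f].

**Lemma 3.11.** *Let $1<p<2$ and $r=2p/(3p-2)$. There is a Banach lattice $Z_p$ such that $\sigma_N(Z_p)\le(1+\log N)^{1/r}$ for all $N$, and*

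$$\|x\|^2+(p-1)\|y\|^2\le\frac{\|x+y\|^2+\|x-y\|^2}2\le\big(\|x\|^p+\|y\|^p\big)^{2/p},\quad x,y\in Z_p. \tag{3.8}$$

*In particular, $Z_p$ is 2-uniformly convex and $p$-uniformly smooth.*

*Proof.* Put $b=2/p-1\in(0,1)$ and $\alpha=1/(2-b)$. The Taylor coefficients of $(1-z)^{\alpha-1}$ and $(1-z)^{-\alpha}$ are the positive numbers

$$P_j=\prod_{i=1}^j\Big(1-\frac\alpha i\Big)\le(j+1)^{-\alpha},\qquad Q_j=\prod_{i=1}^j\Big(1-\frac{1-\alpha}i\Big)\le(j+1)^{\alpha-1}.$$

Put $P_j=Q_j=0$ for $j<0$. Define vectors in $\mathbb R^N$ by $x_l(i)=P_{l-i}$ and $y_k(i)=Q_{i-k}$. The product of the two series is $(1-z)^{-1}$, so $\langle y_k,x_l\rangle=\mathbf 1_{k\le l}$.

The convex set

$$W=\{w\in[0,\infty)^N:\langle y_k,w\rangle\le1\text{ for all } k\in[N]\}$$

lies in $[0,1]^N$ and contains a strictly positive vector. With the convention $0\cdot\infty=0$, define

$$\|z\|^2=\inf_{w\in W}\sum_{i=1}^Nz_i^2w_i^{-b},\quad z\in\mathbb R^N.$$

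The function $\|\cdot\|$ is finite, homogeneous, positive away from $0$, and nondecreasing in each $|z_i|$. With coordinatewise operations, it satisfies

$$\big\|(x^2+y^2)^{1/2}\big\|^2\ge\|x\|^2+\|y\|^2,\qquad\big\|(|x|^p+|y|^p)^{1/p}\big\|^p\le\|x\|^p+\|y\|^p. \tag{3.9}$$

The first inequality is immediate from the definition. For the second, note that $2/p=1+b$ and that $(v,w)\mapsto v^{1+b}w^{-b}$ is jointly convex on $[0,\infty)^2$. Hence $v\mapsto\|v^{1/p}\|^2$ is convex on $[0,\infty)^N$. The positively homogeneous function $v\mapsto\|v^{1/p}\|^p$ thus has convex sublevel sets, so it is subadditive.

Since $|\theta x+(1-\theta)y|\le(\theta|x|^p+(1-\theta)|y|^p)^{1/p}$ for $\theta\in[0,1]$, the second inequality also shows that the unit ball is convex. So $\|\cdot\|$ is a lattice norm. Call the resulting space $Y_N$.

Since $x_l\in W$,

$$\|x_l\|^2\le\sum_ix_l(i)^{2-b}\le\sum_{j=1}^N\frac1j\le1+\log N.$$

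For $w\in W$, Hölder's inequality and the identity $(2-b)/(1-b)=1/(1-\alpha)$ give

$$\sum_iy_k(i)^2w_i^b\le\langle y_k,w\rangle^b\Big(\sum_iy_k(i)^{1/(1-\alpha)}\Big)^{1-b}\le(1+\log N)^{1-b}.$$

By the Cauchy–Schwarz inequality, $\|y_k\|_{Y_N^*}^2\le(1+\log N)^{1-b}$. Therefore $\sigma_N(Y_N)\le(1+\log N)^{1-b/2}$, and $1-b/2=1/r$.

Let $Z_p$ be the $\ell_2$-sum of the spaces $Y_N$. It inherits the bound on $\sigma_N$. It also inherits (3.9), the second inequality by Minkowski's inequality in $\ell_{2/p}$. By (3.9) and Lemma 2.4,

$$\frac{\|x+y\|^2+\|x-y\|^2}2\ge\Big(\frac{\|x+y\|^p+\|x-y\|^p}2\Big)^{2/p}\ge\big\|(x^2+(p-1)y^2)^{1/2}\big\|^2\ge\|x\|^2+(p-1)\|y\|^2.$$

Again by (3.9),

$$\frac{\|x+y\|^2+\|x-y\|^2}2\le\big\|(x^2+y^2)^{1/2}\big\|^2\le\big\|(|x|^p+|y|^p)^{1/p}\big\|^2\le\big(\|x\|^p+\|y\|^p\big)^{2/p}.$$

This proves (3.8). Its right-hand inequality bounds the modulus of smoothness by $(1+\tau^p)^{1/p}-1\le\tau^p/p$. ∎

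We can now prove the two main theorems.

**Theorem 3.12.** *Let $X$ be an infinite-dimensional Banach space that is 2-uniformly convex with constant $\nu$.*

(i) *If $X$ is UMD, then $\log\mathcal N_X(t)\asymp t$ and $e_n(X)\asymp1/\log n$.*

(ii) *If $X=\ell_2(E)$, then, with infinite values allowed,*

$$\frac{\pi\nu}{160}\,\hbar(E)\le\liminf_{t\to\infty}\frac{\log\mathcal N_X(t)}t\le\limsup_{t\to\infty}\frac{\log\mathcal N_X(t)}t\le112\,\hbar(E).$$

*The lower and upper limits of $e_n(X)\log n$ obey the same bounds. Consequently,*

$$E\text{ is UMD}\iff\log\mathcal N_{\ell_2(E)}(t)=O(t)\iff e_n(\ell_2(E))=O(1/\log n).$$

*Proof.* If $X$ is UMD, then Lemmas 3.4 and 3.7 give

$$\log\mathcal N_X(t)\le112\,\hbar(X)\,t,\qquad e_n(X)\log n\le112\,\hbar(X).$$

Since $\hbar(\ell_2(E))=\hbar(E)$, this proves all the upper bounds.

Suppose that $K>0$ and that $\sigma_N(X)<(\log N)/K$ for all large $N$. For large $t$, Lemma 3.9 (i) applies with $N=\lfloor\exp(K\nu t/160)\rfloor$. Together with Lemma 3.9 (ii), this gives

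$$\liminf_{t\to\infty}\frac{\log\mathcal N_X(t)}t\ge\frac{K\nu}{160},\qquad\liminf_{n\to\infty}e_n(X)\log n\ge\frac{K\nu}{160}.$$

In case (i), any $K<\pi$ may be used, by (2.5) and Theorem 3.10 with $E=\mathbb R$ and $p=2$. In case (ii), any $K<\pi\hbar(E)$ may be used, by Theorem 3.10. The equivalences follow from Lemma 2.1. ∎

**Theorem 3.13.** *Let $1<p\le2$ and $r=2p/(3p-2)$.*

(i) *If $X$ is 2-uniformly convex and has an equivalent $p$-uniformly smooth norm, then*

$$\log\mathcal N_X(t)=O(t^r),\qquad e_n(X)=O\big((\log n)^{-1/r}\big),$$

*and Algorithm 3.3 converges strongly. Every 2-uniformly convex space satisfies this hypothesis for some $p$, and hence these bounds for some $r<2$.*

(ii) *There is a 2-uniformly convex and $p$-uniformly smooth space $X$ with*

$$\log\mathcal N_X(t)\asymp t^r,\qquad e_n(X)\asymp(\log n)^{-1/r}.$$

*Proof.* Part (i) follows from Lemmas 3.5, 3.7 and 2.2.

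For (ii) with $p=2$, take $X=\ell_2$ and use Theorem 3.12 (i). For $p<2$, take $X=Z_p$ and $\nu=p-1$. By Lemma 3.11, for large $t$, Lemma 3.9 (i) applies with

$$N=\big\lfloor\exp\big((\nu t/160)^r-2\big)\big\rfloor .$$

Lemma 3.9 (ii) gives $e_n(Z_p)\ge\frac\nu{160}(1+\log(n+1))^{-1/r}$. These bounds match those in (i). ∎

**Remark 3.14.** For $1<p<2$, the space $L^p[0,1]$ also satisfies (3.9), and hence (3.8). Yet $\log\mathcal N(t)$ has order $t$ in $L^p[0,1]$ and order $t^r$, with $r>1$, in $Z_p$. So these convexity and smoothness inequalities do not determine the cost of relaxation. It also follows that $Z_p$ is not UMD. The existence of superreflexive lattices without UMD is due to Bourgain [6].

## 4. Applications

**4.1. Variational inequalities and minimization.** Let $X$ be reflexive. Let $A:X\to X^*$ be continuous and bounded by $M$ on $D$, and suppose that

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\gamma\|x-y\|^2,\quad x,y\in D.$$

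Then $f(x,y)=\langle Ax,y-x\rangle$ satisfies Assumption 3.1, so the upper bounds of Section 3 apply to the variational inequality for $A$.

Suppose in addition that $A=\Phi'$, where

$$\Phi(y)\ge\Phi(x)+\langle Ax,y-x\rangle+\tfrac\gamma2\|y-x\|^2,\quad x,y\in D.$$

For the points of Lemma 3.6, we then have $\Phi(x_{k+1})-\Phi(x_k)\ge\gamma\varepsilon^2/2$. On the other hand,

$$\Phi(x_n)-\Phi(x_1)\le M\|x_n-x_1\|-\tfrac\gamma2\|x_n-x_1\|^2\le\frac{M^2}{2\gamma}.$$

So $t^2$ constraints suffice. The exponential growth found in Section 3 thus does not occur when there is a strongly convex objective function.

**4.2. Randomly sampled constraints.** The scenario approach (see [21]) solves the problem with a random sample of the constraints. In the setting of Definition 3.2, let $i_1,i_2,\dots$ be independent and identically distributed in $[m]$. Put

$$q_k=\mathbb P\big(\operatorname{dist}(x^{\{i_1,\dots,i_k\}},C^{i_{k+1}})\ge\varepsilon\big),\quad k\ge0.$$

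This is the probability that the solution computed from $k$ samples violates a new constraint by at least $\varepsilon$.

**Corollary 4.1.** *If $X$ is UMD, then $\sum_{k\ge0}q_k\le\exp(112\,\hbar(X)t)$. If $E$ is 2-uniformly convex, then the worst-case value of $\sum_kq_k$ in $\ell_2(E)$ is $\exp(O(t))$ if and only if $E$ is UMD.*

*Proof.* Along every sample sequence, the solutions at which such a violation occurs have mutual distances at least $\varepsilon$. Lemmas 3.4 and 3.6 bound their number, and we take expectations.

For the converse, use Lemma 3.9 (i) with $m=2N$ and the uniform distribution. Then $q_k\ge\frac12$ for $0\le k\le N-2$, so $\sum_kq_k\ge(N-1)/2$. If $E$ is not UMD, then by Theorem 3.10 we may choose $N$ with $(\log N)/t\to\infty$. ∎

**4.3. Fixed point problems.** Let $X$ be 2-uniformly convex and uniformly smooth, with normalized duality mapping $J$. Put $\phi(z,x)=\|z\|^2-2\langle Jx,z\rangle+\|x\|^2$. A mapping $S:D\to X$ with nonempty fixed point set $F(S)$ is *quasi-$\phi$-nonexpansive* if, for each $x\in D$, the set

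$$H(x)=\{z\in X:\phi(z,Sx)\le\phi(z,x)\}$$

contains $F(S)$. Each $H(x)$ is a closed half-space or all of $X$.

**Corollary 4.2.** *In the setting of Algorithm 3.3, let $S$ be continuous and quasi-$\phi$-nonexpansive, with $C\cap F(S)\ne\emptyset$. In Step 2, intersect $K_{n+1}$ also with $H(x_n)$. Then $x_n$ converges strongly to the solution of $EP(C\cap F(S),f)$. For every ladder bound $(r,\kappa)$ of $X$ and $n\ge2$,*

$$\min_{k\le n}\ \max\Big\{\frac{h(x_k)}L,\ \operatorname{dist}(x_k,H(x_k))\Big\}\le\frac{16M}\gamma\Big(\frac\kappa{\log n}\Big)^{1/r}.$$

*Proof.* A ladder bound exists by Lemmas 2.2 and 3.5. The maximum at index $k$ is at most $\|x_l-x_k\|$ for every $l>k$, so Lemma 3.6 gives the estimate.

As in Lemma 3.7, the sequence is relatively compact. Each cluster point $\bar x$ lies in $C$ and in every $K_n$, and satisfies $f(\bar x,y)\ge0$ for $y\in C\cap F(S)$. In particular, $\phi(\bar x,Sx_n)\le\phi(\bar x,x_n)$ for all $n$. Passing to the limit along a subsequence converging to $\bar x$ gives $\phi(\bar x,S\bar x)=0$. Hence $S\bar x=\bar x$ by strict convexity. Uniqueness follows from A2. ∎

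## 5. Conclusion

For strongly pseudomonotone equilibrium problems with bounded diagonal subgradients, relaxation in a 2-uniformly convex space needs a number of constraints that is independent of $m$, without any constraint qualification. In infinite dimensions the worst-case number is at least exponential in $M/(\gamma\varepsilon)$. For the spaces $\ell_2(E)$, it is no more than exponential exactly when $E$ is UMD. Under $p$-uniform smoothness, the best general exponent for its logarithm is $2p/(3p-2)$.

Our proof that UMD is necessary uses many copies of $E$. We do not know whether the condition $\log\mathcal N_E(t)=O(t)$, for a 2-uniformly convex space $E$ itself, already implies that $E$ is UMD.
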